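# A Short Termination Proof for Asynchronous RAP Auction

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Bangla and Castañón introduced a totally asynchronous auction for allocating divisible resources, over arcs with positive gains, to tasks with non-increasing closed convex costs. We give a short, self-contained proof of their theorem: if bids keep being processed and outdated prices are eventually discarded, the auction stops in finite time with a near-optimal allocation. We show that offers eventually stop being split, and that from then on the smallest piece of unallocated resource, valued at the limiting prices, cannot shrink. This replaces the cycle construction, the cited result on cycle gains and the counting argument of the original proof. Costs need not be differentiable or strictly convex. The positive lower bound on prices used in that proof is also unnecessary, provided that a task with price zero absorbs the flow offered to it.

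## I. INTRODUCTION

In a nonlinear Resource Allocation Problem (RAP), sources divide their supplies among tasks, and the cost of each task depends on a weighted sum of what it receives. An auction method lets sources bid for tasks, possibly displacing earlier bidders. Since supplies are divisible, termination is delicate: ever smaller amounts might be displaced forever while the prices hardly move.

Bertsekas and Castañón [2] analyzed a totally asynchronous auction for the assignment problem, where objects are indivisible. For convex network flows with gains, Tseng and Bertsekas [3] gave an ε-relaxation method that includes flow changes around entire cycles. Walsh and Dieci [4] proved termination of a real-valued auction with linear costs and no gains, by classifying the limiting behavior of its prices. RAP Auction is due to Bangla and Castañón (see [5], [6]), and its asynchronous version appears in [1].

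The closest earlier proof, and the one we compare with, is that of [1]. It shows that finitely many substantive bids force either termination or a fixed price drop. To bound the pushes that displace flow, it constructs a cycle that is used infinitely often and invokes an earlier result on the gain of that cycle. To bound the other pushes, it estimates the variation in the number of sources with surplus.

We replace these steps by one monotone quantity, the smallest value of a piece of unallocated resource. From [1] we keep two ideas: prices only fall, and a price must fall by a fixed amount before newly accepted flow is reversed. The reduction to substantive bids also follows [1] and goes back to [2]. Measuring surplus in dual prices is the standard relabeling device for generalized flows (see, e.g., [7]). No result of these papers is assumed below.

Section II states the problem and the error bound. Section III describes the algorithm, Section IV proves the theorem, and Section V concludes.

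## II. NONLINEAR RESOURCE ALLOCATION

Let $G=(W,T,E)$ be a finite bipartite graph with sources $W$ and sinks $T$. Write $T_i\neq\emptyset$ for the neighbors of source $i$ and $W_j$ for those of sink $j$. The data are supplies $s_i\ge0$, gains $c_{ij}>0$, and non-increasing closed convex costs $f_j:[0,\infty)\to\mathbb R$. The RAP is

$$\text{minimize}\quad f(z)=\sum_{j\in T}f_j(z_j)\quad\text{over } x\ge0,\ z\ge0,\tag{1a}$$

$$\text{subject to}\quad\sum_{j\in T_i}x_{ij}=s_i\quad\forall\, i\in W,\tag{1b}$$

$$\sum_{i\in W_j}c_{ij}x_{ij}=z_j\quad\forall\, j\in T.\tag{1c}$$

We call $x$ the flow and $z$ the demand. The *demand-price curve* of sink $j$ is

$$\Gamma_j=\{(z,p)\in[0,\infty)^2:\ -f_j^+(z)\le p\le-f_j^-(z)\},$$

where $f_j^\pm$ are the one-sided derivatives and $f_j^-(0)=-\infty$. By convexity, this curve is connected, has a point at every $z>0$, and never assigns a higher price to a larger demand. Also, $(z,p)\in\Gamma_j$ means that $z$ minimizes $f_j(u)+pu$ over $u\ge0$.

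Fix $\varepsilon>0$. A triple $(x,z,p)$ with $x\ge0$ satisfies *ε-complementary slackness* (ε-CS) if $(z_j,p_j)\in\Gamma_j$ for all $j$ and

$$x_{ij}>0\ \Longrightarrow\ c_{ij}p_j\ge\max_{l\in T_i}c_{il}p_l-\varepsilon.\tag{2}$$

With source multipliers $\mu_i=\max_{l\in T_i}c_{il}p_l$, the dual function takes the value

$$q(\mu,p)=\sum_jh_j-\sum_i\mu_is_i,\qquad h_j=\inf_{u\ge0}\{f_j(u)+p_ju\}.$$

**Proposition 1:** If $(x,z)$ is feasible and $(x,z,p)$ satisfies ε-CS, then

$$0\le f(z)-q(\mu,p)\le\varepsilon\sum_is_i,$$

and $f(z)$ is within $\varepsilon\sum_is_i$ of the optimal cost.

*Proof:* For every feasible $(x',z')$, (1b) and (1c) give

$$f(z')-q(\mu,p)=\sum_j\big(f_j(z'_j)+p_jz'_j-h_j\big)+\sum_{(i,j)\in E}(\mu_i-c_{ij}p_j)x'_{ij}.$$

All terms are nonnegative, so $q(\mu,p)$ is at most the optimal cost. At $(x,z)$, ε-CS makes the first sum zero and the second at most $\varepsilon\sum_is_i$. ∎

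## III. ASYNCHRONOUS RAP AUCTION

We now describe the algorithm of [1]. Events occur at integer times, with at most one bid submitted per source at each time. Simultaneous bids are processed in any order. Bids and returned resource may be delayed in transit.

Sink $j$ stores a bid price $b_{ij}$ for each arc with $x_{ij}>0$, and also for the bidder whose offer it is allocating. The algorithm starts from any triple that satisfies ε-CS, (1c) and

$$g_i:=s_i-\sum_jx_{ij}\ge0\quad\forall\, i,$$

with source $i$ holding the surplus $g_i$. The initially stored bids satisfy

$$b_{ij}\le p_j,\qquad c_{ij}b_{ij}\ge c_{il}p_l-\varepsilon\quad\forall\, l\in T_i\setminus\{j\},\tag{3}$$

which is possible by (2). The algorithm *terminates* when $g=0$.

For each $b$ not exceeding the initial price of $j$, fix a demand $\Theta_j(b)$ with $(\Theta_j(b),b)\in\Gamma_j$. If the curve never falls below $b$, we also allow $\Theta_j(b)=\infty$. We set

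$$\Theta_j(b)=\infty\quad\text{for } b\le0.\tag{4}$$

Thus a sink at price zero absorbs flow and displaces nobody. This convention has no effect when prices stay positive, as they are taken to do in the proof in [1].

**Bidding Procedure.** At time $t$, a source $i$ holding an amount $a>0$ may bid, using prices from arbitrary times $\tau_{il}(t)\le t$.

1. Choose $j\in T_i$ maximizing $c_{ij}p_j(\tau_{ij}(t))$.
2. Let $v_{\rm sec}=\max_{l\in T_i\setminus\{j\}}c_{il}p_l(\tau_{il}(t))$. If $T_i=\{j\}$, use instead any constant lower bound on $c_{ij}p_j$, such as $0$.
3. Send the whole amount to $j$ as the bid $\{y,b\}$, where $y=c_{ij}a$ and $b=(v_{\rm sec}-\varepsilon)/c_{ij}$.

**Allocation Procedure.** Sink $j$ processes a bid $\{y,b\}$ from $i$ as follows.

1. The bid is *substantive* if the current price satisfies
$$b\le p_j-\varepsilon/c_{ij},\quad\text{equivalently}\quad c_{ij}p_j\ge v_{\rm sec}.\tag{5}$$
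If it is not, return $y/c_{ij}$ to $i$ and stop.

2. Store $b_{ij}=b$, overwriting any earlier bid of $i$ at $j$. While $y>0$, select a highest stored bid $b_{kj}$, breaking ties arbitrarily, and execute the first case that applies.

   a) *Absorption,* if $z_j<\Theta_j(b_{kj})$. Raise $z_j$ by $\delta=\min\{y,\Theta_j(b_{kj})-z_j\}$, and choose $p_j\ge b_{kj}$ with $(z_j,p_j)\in\Gamma_j$.

   b) *Reversal,* if $k\ne i$. Set $p_j=b_{kj}$ and $\delta=\min\{y,c_{kj}x_{kj}\}$. Remove $\delta/c_{kj}$ from $x_{kj}$ and return it to $k$. Delete $b_{kj}$ if the arc is now empty.

   c) *Non-exhausting push,* if $k=i$. Set $p_j=b_{ij}$, return $y/c_{ij}$ to $i$, and stop.

   After a) or b), add $\delta/c_{ij}$ to $x_{ij}$ and subtract $\delta$ from $y$.

In [1] the outcome of this loop is written out by cases. The loop is finite, because a pass that does not end it either deletes a bid or is an absorption followed by b) or c) at the same bid price.

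At a kink of $f_j$, the demand does not determine the price. We therefore also allow the sink to finish step 2 by lowering $p_j$ along $\Gamma_j$ at fixed $z_j$, though not below a stored bid.

## IV. VALIDITY AND CONVERGENCE

We impose two conditions on the schedule.

**Assumption 1:** If the algorithm never terminates, infinitely many bids are processed.

**Assumption 2:** For every arc $(i,j)$, $\tau_{ij}(t)\to\infty$ as $t\to\infty$.

The first follows from the requirements in [1] that some source eventually bids while surplus remains and that sinks process submitted bids. The second is unchanged from [1]. Delays need not be bounded, and no individual source is guaranteed a turn.

**Proposition 2:** Prices never rise and demands never fall. The algorithm preserves (1c), $g\ge0$, (3) and ε-CS.

*Proof:* Each pass keeps $x\ge0$ and changes both sides of (1c) by the same nonnegative amount. Resource is conserved, so $g_i$ is the amount held by $i$ plus its amount in transit, and is nonnegative.

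For the other claims, use induction over the steps. A newly stored bid satisfies the first part of (3) by (5). It satisfies the second part because it was computed from past prices, which are at least the current ones.

An absorption strictly raises $z_j$, to at most $\Theta_j(b_{kj})$. Hence the required price exists and is no higher than before. At the start of b) or c), we have $z_j\ge\Theta_j(b_{kj})$ and $p_j\ge b_{kj}$. Monotonicity of $\Gamma_j$ forces equality in at least one of these, so $(z_j,b_{kj})\in\Gamma_j$.

Thus every price update stays on $\Gamma_j$, does not raise the price, and does not go below a stored bid. This preserves (3), which implies (2). ∎

The next proposition is the main result.

**Proposition 3:** Under Assumptions 1 and 2, the algorithm of Section III terminates in finite time. Its final allocation is feasible, satisfies ε-CS with the final prices, and has cost within $\varepsilon\sum_is_i$ of the optimum.

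*Proof:* By Lemma 1 below, only finitely many bids are substantive, so the prices are eventually constant. By Assumption 2, every bid submitted late enough is computed from these constant prices. Such a bid goes to a best sink, so it satisfies (5) when processed. Hence only finitely many bids are processed at all, and Assumption 1 gives termination. Since $g=0$ is (1b), Propositions 1 and 2 give the remaining claims. ∎

**Lemma 1:** Every run contains only finitely many substantive bids.

*Proof:* Suppose there are infinitely many. The prices decrease to a limit $p^*\ge0$. Put $\mu_i^*=\max_{l\in T_i}c_{il}p_l^*$.

A substantive bid on $(i,j)$ finds $c_{ij}p_j\ge\mu_i^*$, because $p_j\ge p_j^*$ and $c_{ij}p_j\ge v_{\rm sec}\ge c_{il}p_l^*$ for $l\ne j$. It also has $b\le p_j-\varepsilon/c_{ij}$. Since $p\to p^*$ and $E$ is finite, there is a time $t_0$ after which every substantive bid satisfies

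$$c_{ij}p_j^*=\mu_i^*\qquad\text{and}\qquad b<p_j^*.\tag{6}$$

Call the bids stored at $t_0$ *old*. Cases b) and c) set $p_j$ equal to the selected bid, and $p_j\ge p_j^*$ always. By (6), after $t_0$ these cases can select only old bids. So c) no longer occurs, and an arc that receives a substantive bid after $t_0$ never loses flow again.

*Offers stop being split.* For each old bid $b_{kj}$, consider two events:

- the bid is deleted or overwritten;
- $z_j$ rises to $\Theta_j(b_{kj})$.

Each happens at most once, so none happens after some time $t_1\ge t_0$. A reversal with $\delta<y$ would be an event of the first kind. An absorption with $\delta<y$ would be followed by a reversal at the same bid price, so it would be an event of the second kind. Therefore, after $t_1$, every substantive bid is accepted in full by a single absorption or a single reversal.

*The smallest parcel cannot shrink.* A *parcel* of source $i$ is a positive amount of its resource that forms its entire holding, one bid in transit, or one return in transit. Give a parcel of amount $a$ the *value* $w_ia$, where $w_i=\mu_i^*$ if $\mu_i^*>0$ and $w_i=1$ otherwise. Let $m>0$ be the least value among the finitely many parcels present at $t_1$.

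After $t_1$, a parcel can only move intact, merge with another parcel of the same source, vanish by absorption, or be replaced through a reversal. A reversal at $j$ replaces a parcel $a$ of $i$ by the single parcel $a'=c_{ij}a/c_{kj}$ of $k$. Here $b_{kj}>0$ by (4). This old bid remains stored forever, so $p_j^*\ge b_{kj}>0$ by (3). Hence $w_k=\mu_k^*\ge c_{kj}p_j^*$, while $w_i=c_{ij}p_j^*$ by (6). It follows that

$$w_ka'\ \ge\ c_{kj}p_j^*\,a'\ =\ c_{ij}p_j^*\,a\ =\ w_ia.$$

So every parcel after $t_1$ has value at least $m$.

Some arc $(i,j)$ receives infinitely many substantive bids after $t_1$. Each adds at least $m/w_i$ to $x_{ij}$, and none of this flow is ever removed. This contradicts $x_{ij}\le s_i$. ∎

*Remark:* When prices can reach zero, convention (4) cannot simply be dropped. Take two sources and two sinks, with

$$f_j(z)=\tfrac14\max\{0,2-z\}^2,\quad s=(1,2),\quad c_{11}=c_{22}=1,\quad c_{12}=c_{21}=2,\quad\varepsilon=1,$$

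and suppose that $\Theta_j(0)=2$. Start from $x=0$ and $p=(1,1)$, and let both sources bid at once. The result is $x_{12}=x_{21}=1$, $b_{12}=b_{21}=0$ and $p=0$, with one unit returned to source 2. Now let each source break ties in favor of the sink with its own index. The sources alternately displace the amounts $\frac12,\frac14,\frac18,\dots$. These total $\frac23$ on arc $(1,2)$ and $\frac13$ on arc $(2,1)$, so neither arc empties and the run never ends.

## V. CONCLUSION

Finite termination of asynchronous RAP Auction follows from two facts about the late part of a run. Offers are accepted whole and permanently, and a displaced parcel is worth at least as much as the parcel that displaced it. Accepted offers are therefore bounded away from zero, and a finite supply permits only finitely many of them. Like the theorem of [1], this gives no bound on the number of iterations.
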